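\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Sharp Confidence Bounds for the Negative-Binomial Stopping Rule in Plain, Stratified and Negatively Dependent Monte Carlo Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Negative-binomial Monte Carlo estimates a probability $p$ by simulating until an event has occurred $N$ times. For independent, identically distributed realizations, Mendo and Hernando showed that the confidence of the interval $[p/\mu_2,\,p\mu_1]$ always exceeds its limit for $p\to0$ when $\mu_1-1$ and $\mu_2-1$ are at least about $1/\sqrt N$. Here a larger lower bound, which increases with $p$, is proved under conditions of order $1/N$. It also holds for stratified sampling, sampling without replacement and antithetic sampling. Its constants are shown to be best possible. In the original setting with $\mu_1\le\mu_2$, a single inequality is found that is sufficient for the guarantee, and also necessary whenever $\mu_1\mu_2$ is irrational.
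\end{abstract}

\section{Introduction}
\label{sec:intro}

A Monte Carlo simulation of fixed length cannot promise a relative accuracy for an unknown probability $p$. Negative-binomial Monte Carlo (NBMC) \cite{Mendo06} avoids this difficulty by running until the event of interest has been seen $N\ge3$ times. If this takes $\va n$ realizations,\footnote{Boldface letters stand for random variables.} the estimate is $\hat{\va p}=(N-1)/\va n$. Given $\mu_1,\mu_2>1$, let
\begin{equation}
\label{eq:ab}
a=\frac{N-1}{\mu_1},\qquad b=(N-1)\mu_2 .
\end{equation}
The confidence level is then $c=\Pr[p/\mu_2\le\hat{\va p}\le p\mu_1]=\Pr[a\le p\va n\le b]$. For independent, identically distributed (i.i.d.) realizations, its limit as $p\to0$ is\footnote{Here $\phi(t)=t^{N-1}e^{-t}/(N-1)!$ and $G(t)=\int_0^t\phi(s)\,ds$ for $t\ge0$, with $G(t)=0$ for $t<0$.}
\begin{equation}
\label{eq:cbar}
\bar c=G(b)-G(a).
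\end{equation}
Improving on \cite{Mendo06}, Mendo and Hernando \cite{Mendo08} proved that $c>\bar c$ for all $p\in(0,1)$ if
\begin{equation}
\label{eq:old}
a\le N-\tfrac12-\sqrt{N-\tfrac12},\qquad b\ge N+\sqrt N .
\end{equation}
They later treated the estimators $\Omega/(\va n+1)$, for which $a=\Omega/\mu_1$ and $b=\Omega\mu_2$, under the conditions $a\le N-\sqrt N$, $b\ge N+\sqrt N+1$ \cite[Proposition 3]{Mendo10}; see also the survey \cite{Wu25}. Huber \cite{Huber17} obtains a confidence exactly equal to $\bar c$ by randomizing the estimator. In \cite{Huber22} he exploits the higher accuracy of NBMC at large $p$ by means of a numerical search over $p$. All these guarantees assume i.i.d.\ realizations.

The result of \cite{Mendo08} is improved here in four respects:
\begin{itemize}
\item
Conditions \eqref{eq:old} are replaced by $b\ge N+1$, with no restriction on $\mu_1$.
\item
The bound $\bar c$ is replaced by a larger, explicit function of $p$, which is exact to first order in $p$ in the worst case.
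\item
The realizations may be negatively dependent, in a sense defined below, and their probabilities need only average to $p$ over blocks of length $L$. The conditions are then $a\le N+1-2L$ and $b\ge N-1+2L$. Neither can be relaxed on its own.
\item
In the i.i.d.\ case with $\mu_1\le\mu_2$, the two tails are balanced against each other. This gives the exact threshold for symmetric intervals.
\end{itemize}

Some ingredients are classical. In the i.i.d.\ case, the removal of the condition on $\mu_1$ can be read off from an inequality of Anderson and Samuels \cite[Corollary 2.1]{Anderson67}. Their method of adding one trial at a time is used below, in the form given by Pinelis \cite{Pinelis20}. A theorem of Hoeffding \cite{Hoeffding56} reduces unequal probabilities to equal ones. The main new tool is Lemma~\ref{lem:main}, which compares negative-binomial and gamma quantiles. Its proof counts sign changes, as is usual in the study of stochastic orders \cite{Yu09,Arab21}. A different comparison of these two distributions is due to Harremo\"es \cite{Harremoes16}.

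Section~\ref{sec:result} contains the results, and Section~\ref{sec:concl} summarizes them. The lemmas are proved in the Appendix.

\section{Result}
\label{sec:result}

Let $\va S_n$ be the number of occurrences of the event in the first $n$ realizations, so that $\va n$ is the least $n$ with $\va S_n=N$. Fix an integer $L$ with $1\le L\le N/2$. The i.i.d.\ hypothesis is replaced by the following one.
\begin{itemize}
\item[$(\mathrm B_L)$]
For every multiple $n$ of $L$, $\E[\va S_n]=np$ and the polynomial $\E[z^{\va S_n}]$ has only real zeros.
\end{itemize}
Factoring the polynomial shows that $\va S_n$ is then distributed as a sum of $n$ independent Bernoulli variables with average parameter $p$. Besides i.i.d.\ realizations, the hypothesis covers the following schemes.
\begin{itemize}
\item
\emph{Stratified sampling.} The realizations are independent, and their probabilities average to $p$ in each successive block of $L$. The pattern may change from block to block.
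\item
\emph{Sampling without replacement} from a finite population, restarted whenever the population is exhausted. Here $L=1$, because hypergeometric generating polynomials have real zeros \cite{Vatutin82}.
\item
\emph{Antithetic sampling,} with independent pairs of nonpositively correlated indicators of mean $p$. Again $L=1$: the polynomial of a pair is $1+2p(z-1)+r(z-1)^2$ with $r\le p^2$.
\end{itemize}

Define
\begin{equation}
a_0=N+1-2L,\qquad b_0=N-1+2L,\qquad \kappa=\frac{-\ln(1-p)}{p}.
\end{equation}
The factor $\kappa$ increases with $p$ from $1$ to $\infty$, and satisfies $\kappa(2-p)\ge2$.

In the proofs we write $k=N-1$. For real $x>k$, $F(x,p)$ denotes the distribution function at $p$ of the beta law with parameters $k+1$ and $x-k$. For integer $x$, this is the probability of more than $k$ successes in $x$ i.i.d.\ trials.

\begin{proposition}
\label{prop:main}
Let $p\in(0,1)$, assume $(\mathrm B_L)$, and suppose that $a\le a_0$ and $b\ge b_0$, that is,
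\begin{equation}
\label{eq:cond}
\mu_1\ge\frac{N-1}{N+1-2L},\qquad \mu_2\ge\frac{N-1+2L}{N-1}.
\end{equation}
Then
\begin{equation}
\label{eq:main}
c>G\bigl(b_0+\kappa(b-b_0)\bigr)-G\bigl(a_0-\kappa(a_0-a)\bigr)\ge\bar c .
\end{equation}
\end{proposition}

\begin{proof}
By \cite[Theorem 4]{Hoeffding56}, a sum $\va S$ of $n>k$ independent Bernoulli variables with $\E[\va S]=np$ satisfies
\begin{equation}
\label{eq:hoeff}
\begin{aligned}
\Pr[\va S>k]&\le F(n,p)\quad\text{if } np\le k,\\
\Pr[\va S>k]&\ge F(n,p)\quad\text{if } np\ge k+1 .
\end{aligned}
\end{equation}
Let $n_1$ be the least multiple of $L$ with $n_1\ge\lceil a/p\rceil-1$, and let $n_2$ be the greatest multiple of $L$ with $n_2\le b/p$. Then $n_1<a/p+L-1$, $n_2>b/p-L$, and
\begin{equation}
\label{eq:split}
c\ge\Pr[\va S_{n_2}>k]-\Pr[\va S_{n_1}>k].
\end{equation}

For the second term, note that $k-n_1p>(a_0-a)+(L-1)(2-p)\ge0$. If $n_1>k$, then \eqref{eq:hoeff}, Lemma~\ref{lem:main} and $\kappa(2-p)\ge2$ give
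\[
\Pr[\va S_{n_1}>k]\le G\bigl(k-\kappa(k-n_1p)\bigr)\le G\bigl(a_0-\kappa(a_0-a)\bigr).
\]
If $n_1\le k$ the probability is zero, and the same bound holds.

For the first term, $n_2p>b-L\ge k+1$, and
\[
(n_2+1)p-k-2>(b-b_0)+(L-1)(2-p)\ge0 .
\]
The same three facts give
\[
\Pr[\va S_{n_2}>k]\ge G\bigl(k+2+\kappa((n_2+1)p-k-2)\bigr)>G\bigl(b_0+\kappa(b-b_0)\bigr).
\]
This proves the first inequality in \eqref{eq:main}. The second follows from $\kappa>1$.
\end{proof}

Inequality \eqref{eq:split} remains true if $\va n$ is rounded up to a multiple of $L$. The proposition therefore also covers simulations that run in batches of $L$ and test the stopping rule only at the end of each batch. Since only $a$ and $b$ matter, it applies as well to any estimator $\Omega/\va n$, with $a=\Omega/\mu_1$ and $b=\Omega\mu_2$. For $L=1$ it thus gives the confidence levels of \cite[Proposition 3]{Mendo10} under weaker conditions.

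To assess the sharpness of \eqref{eq:main}, let
\begin{equation}
\label{eq:D}
D=(a_0-a)\phi(a)+(b-b_0)\phi(b).
\end{equation}
As $\kappa=1+p/2+O(p^2)$, the middle term of \eqref{eq:main} equals $\bar c+pD/2+O(p^2)$.

\begin{proposition}
\label{prop:sharp}
Fix $N$ and $L$.
\begin{itemize}
\item[(i)]
Let $\mu_1,\mu_2>1$ have an irrational product. Along some sequence $p\to0$ there are independent realizations satisfying $(\mathrm B_L)$, i.i.d.\ if $L=1$, for which $c=\bar c+pD/2+o(p)$.
\item[(ii)]
If one of $\mu_1,\mu_2$ violates its condition in \eqref{eq:cond}, then $c<\bar c$ can occur with the other one satisfying its condition.
\item[(iii)]
There is no $p$ for which $\kappa$ can be replaced by a larger number in Proposition~\ref{prop:main}.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\pi_i(t)=t^ie^{-t}/i!$. For fixed $i$, and $t=np$ in a compact subset of $(0,\infty)$,
\[
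\binom ni p^i(1-p)^{n-i}=\pi_i(t)\left[1+\frac{i-(i-t)^2}{2n}\right]+O(p^2)
=\pi_i(t)-\frac{pt}2\pi_i''(t)+O(p^2).
\]
Summing over $i\le k$ gives
\begin{equation}
\label{eq:expand}
F(n,p)=G(t)+\frac p2(t-k)\phi(t)+O(p^2).
\end{equation}
Since $b/a=\mu_1\mu_2$ is irrational, Kronecker's theorem provides a sequence $p\to0$ along which
\[
a/p=i_1L+1+\xi_1,\qquad b/p=i_2L-\xi_2,
\]
where $i_1,i_2$ are integers and $\xi_1,\xi_2\in(0,1)$ tend to $0$. For small $p$, assign the probabilities $(Lp,0,\dots,0)$ to block $i_1+1$ and $(0,\dots,0,Lp)$ to block $i_2$. Assign $p$ to all other realizations. Then
\[
c=\Pr[\va S_{(i_2-1)L}>k]-\Pr[\va S_{(i_1+1)L}>k].
\]
The Bernoulli law with parameter $Lp$ is within $O(p^2)$ in total variation of the binomial law with parameters $L$ and $p$. Hence
\[
c=F(b/p-L+\xi_2,\,p)-F(a/p+L-1-\xi_1,\,p)+O(p^2),
\]
and \eqref{eq:expand} gives the claim.

(ii) The violated condition makes one term of \eqref{eq:D} negative. The other term tends to $0$ as the other parameter tends to infinity. We can therefore make $D<0$ with $\mu_1\mu_2$ irrational, and apply (i).

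(iii) Take i.i.d.\ realizations, so that $1-c\ge(1-p)^{b/p}=e^{-\kappa b}$. If \eqref{eq:main} held with some $\kappa'>\kappa$, then for a sufficiently small fixed $a$ it would give $1-c\le e^{-\kappa'b+o(b)}$ as $b\to\infty$. This is a contradiction.
\end{proof}

In the i.i.d.\ case, $(N+1)/(N-1)$ is thus the least $\mu_2$ that works for every $\mu_1$. For a particular $\mu_1$, a surplus in one tail may still make up for a deficit in the other. The next result determines when this happens for $\mu_1\le\mu_2$. This range includes symmetric intervals and the criterion $|\hat{\va p}-p|\le mp$.

\begin{proposition}
\label{prop:exact}
Let the realizations be i.i.d., and let $1<\mu_1\le\mu_2$. If
\begin{equation}
\label{eq:exact}
(N-1-a)\,\phi(a)\ge(N+1-b)\,\phi(b),
\end{equation}
then $c>\bar c$ for all $p\in(0,1)$. If \eqref{eq:exact} fails and $\mu_1\mu_2$ is irrational, then $c<\bar c$ for some $p$.
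\end{proposition}

\begin{proof}
Condition \eqref{eq:exact} says that $D\ge0$ for $L=1$, so the second assertion follows from Proposition~\ref{prop:sharp}(i). For the first, Proposition~\ref{prop:main} allows us to assume that $\epsilon=k+2-b>0$.

Put $A=k-a$ and $a_*=k^2/b$. The hypothesis $1<\mu_1\le\mu_2$ means that $a_*\le a<k$. Since $\mu-1/\mu-2\ln\mu$ is increasing and vanishes at $\mu=1$,
\begin{equation}
\label{eq:phis}
\frac{\phi(a_*)}{\phi(b)}=e^{k(\mu_2-1/\mu_2-2\ln\mu_2)}\ge1 .
\end{equation}
Thus $\phi(a)\ge\phi(a_*)\ge\phi(b)$. Also, $A\le k(b-k)/b<2-\epsilon$. Together with \eqref{eq:exact}, this yields
\begin{equation}
\label{eq:min}
\epsilon\,\phi(b)\le\min\{A,2-A\}\,\phi(a).
\end{equation}

Next we bound $b$ from below. The derivative of $(k-t)\phi(t)$ is $\phi(t)[(k-t)^2/t-1]$. It is nonpositive on $[a_*,k]$, because $(k-a_*)^2/a_*=(b-k)^2/b\le1$. Hence \eqref{eq:exact} also holds with $a_*$ in place of $a$. This means that $R(\mu_2)\ge0$, where
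\begin{equation}
\label{eq:R}
R(\mu)=k\left(1-\frac1\mu\right)e^{k(\mu-1/\mu-2\ln\mu)}+k\mu-k-2 .
\end{equation}
The function $R$ is strictly increasing for $\mu>1$, and
\[
R(1+1/k)=\left(\frac{e^{1/(k+1)}}{1+1/k}\right)^{2k+1}-1<0 .
\]
So $b>k+1$. For $k=2$ we have $R(1.575)<-0.07$, so that $b>3.15$. Lemmas~\ref{lem:lower}--\ref{lem:large} are therefore applicable. They concern the functions
\begin{equation}
\label{eq:UVW}
U(x)=F\left(x,\frac ax\right),\quad V(x)=F\left(x-1,\frac bx\right),\quad W(t)=\frac1{\sqrt{1-t}}-1 .
\end{equation}

Let $x_1=\lceil a/p\rceil-1$ and $x_2=\lfloor b/p\rfloor+1\ge k+2$. Since $p>b/x_2$,
\[
c=F(x_2-1,p)-\Pr[\va n\le x_1]>V(x_2)-\Pr[\va n\le x_1].
\]
If $x_1\le k$, the last probability vanishes, and Lemma~\ref{lem:large} gives $c>G(b)-G(a_*)\ge\bar c$.

If $x_1\ge k+1$, then $p<a/x_1<k/(k+1)$. It follows that $\Pr[\va n\le x_1]\le U(x_1)$ and $x_2\ge k+3$. Lemmas~\ref{lem:lower} and~\ref{lem:upper}, combined with \eqref{eq:min}, give
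\[
c>\bar c+\epsilon\,\phi(b)\bigl[W(a/x_1)-W(b/x_2)\bigr].
\]
The bracket is positive because $b/x_2<p<a/x_1$.
\end{proof}

Consider now i.i.d.\ realizations and a symmetric interval, $\mu_1=\mu_2=1+m$. Condition \eqref{eq:exact} becomes $m\ge m_N$, where $1+m_N$ is the unique zero of \eqref{eq:R} in $(1,\infty)$. We have $1<km_N<2$, and expanding \eqref{eq:R} gives
\begin{equation}
m_N=\frac1{N-1}+\frac1{2(N-1)^2}+O(N^{-3}).
\end{equation}
The guarantee $c>\bar c$ holds for every $m\ge m_N$, and fails for all but countably many $m<m_N$. By comparison, \cite{Mendo08} requires $m\ge(\sqrt N+1)/(N-1)$.

In practice the condition $m\ge m_N$ need not be checked, because \emph{it holds whenever $\bar c\ge1/2$}. Indeed, let $m<m_N$. Then \eqref{eq:phis} and the failure of \eqref{eq:exact} imply $b-a<2$. For $N\ge4$ this gives $\bar c<2\phi(k)<2/\sqrt{2\pi k}<1/2$. For $N=3$ we have $R(1.6)>0$, so $\bar c<G(3.2)-G(1.25)<0.49$.

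To illustrate the results, take $N=30$. The smallest margin covered by \cite{Mendo08} is $22.3\%$, whereas $m_{30}\approx3.5\%$. Take now $N=400$ and $m=10\%$, for which $\bar c\approx94.3\%$. By Proposition~\ref{prop:main}, this level remains guaranteed under any stratification or batching with $L\le19$. If $L=1$ and it is known that $p\ge1/2$, then \eqref{eq:main} raises the guaranteed level above $99\%$.

\section{Conclusions}
\label{sec:concl}

The confidence of the NBMC estimator satisfies the bound \eqref{eq:main}, which improves on its asymptotic value. The bound holds for relative margins of order $L/N$ and requires only hypothesis $(\mathrm B_L)$. Its two thresholds and the factor $\kappa$ are optimal.

For i.i.d.\ realizations and irrational $\mu_1\mu_2$, the question of whether $c>\bar c$ for all $p$ is now decided outside a narrow strip. The answer is yes if $b\ge N+1$. It is no if $b<N$, since then $c=0$ for $p>b/N$. In between, it is given by \eqref{eq:exact} when $\mu_1\le\mu_2$. For $N\le b<N+1$ and $\mu_1>\mu_2$, only the necessity of \eqref{eq:exact} has been proved.

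\appendix

\section{Appendix}

Let $h_x(t)=\binom xk t^k(1-t)^{x-k}$. For real $x>k$, the beta distribution function satisfies the standard identities
\[
F(x,p)=x\int_0^ph_{x-1}(t)\,dt,\qquad F(x+1,p)-F(x,p)=p\,h_x(p).
\]
Consider $U$ and $V$ as in \eqref{eq:UVW}, with $0<a\le k<x$ for $U$ and $k+1\le b<x$ for $V$. As $x\to\infty$, $U(x)\to G(a)$ and $V(x)\to G(b)$. The identities above, followed by an integration by parts, give
\begin{align}
U(x+1)-U(x)&=\frac ax\,h_x\Bigl(\frac ax\Bigr)-(x+1)\int_{a/(x+1)}^{a/x}h_x(t)\,dt\notag\\
\label{eq:dU}
&=(x+1)\int_{a/(x+1)}^{a/x}\Bigl(t-\frac a{x+1}\Bigr)h_x'(t)\,dt,\\
V(x+1)-V(x)&=\frac bx\,h_{x-1}\Bigl(\frac bx\Bigr)-x\int_{b/(x+1)}^{b/x}h_{x-1}(t)\,dt\notag\\
\label{eq:dV}
&=x\int_{b/(x+1)}^{b/x}\Bigl(\frac{x+1}b-\frac1t\Bigr)\bigl(t^2h_{x-1}(t)\bigr)'\,dt,
\end{align}
where
\begin{equation}
\label{eq:der}
h_x'(t)=\frac{k-xt}{t(1-t)}\,h_x(t),\qquad
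\bigl(t^2h_{x-1}(t)\bigr)'=\frac{k+2-(x+1)t}{1-t}\,t\,h_{x-1}(t).
\end{equation}

The first lemma is the one needed for Proposition~\ref{prop:main}.

\begin{lemma}
\label{lem:main}
For $p\in(0,1)$ and real $x>k$,
\begin{align*}
F(x,p)&\le G\bigl(k-\kappa(k-xp)\bigr)&&\text{if } xp\le k,\\
F(x,p)&\ge G\bigl(k+2+\kappa((x+1)p-k-2)\bigr)&&\text{if } (x+1)p\ge k+2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\tau(x)=G^{-1}(F(x,p))$ and $\theta=\kappa p=-\ln(1-p)$. By \eqref{eq:der}, the increments \eqref{eq:dU} are positive when $a=k$, and the increments \eqref{eq:dV} are negative when $b=k+2$. Summing them from $x=k/p$ and from $x=(k+2)/p$, respectively, we obtain
\[
\tau\Bigl(\frac kp\Bigr)<k,\qquad \tau\Bigl(\frac{k+2}p-1\Bigr)>k+2 .
\]
Both assertions follow once it is shown that $\tau'(x)\ge\theta$ for all $x>k$.

Fix $x$, and let $\va Y$ have density proportional to $(e^y-1)^ke^{-xy}$ on $(0,\infty)$. The substitution $t=1-e^{-y}$ shows that $F=F(x,p)$ equals $\Pr[\va Y\le\theta]$. Differentiating under the integral sign, $\partial F/\partial x$ is minus the covariance of $\va Y$ and the indicator of $\va Y\le\theta$. That is,
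\begin{equation}
\label{eq:cov}
\frac{\partial F}{\partial x}=(1-F)\int_0^\theta\Pr[\va Y\le y]\,dy+F\int_\theta^\infty\Pr[\va Y>y]\,dy .
\end{equation}
Let $\va Z$ have density proportional to $y^ke^{-\nu y}$ with $\nu=\tau(x)/\theta$, so that $\Pr[\va Z\le\theta]=G(\nu\theta)=F$. Differentiating with respect to $\nu$ in the same way shows that $\theta\phi(\tau(x))$ equals the right-hand side of \eqref{eq:cov} with $\va Z$ in place of $\va Y$.

The function $\Delta(y)=\Pr[\va Y\le y]-\Pr[\va Z\le y]$ vanishes at $0$, $\theta$ and $\infty$. Hence $\Delta'$ has a zero on each side of $\theta$. The logarithm of the ratio of the two densities is $k\ln\int_0^1e^{sy}ds$ plus an affine function of $y$, and so it is strictly convex. Therefore $\Delta'$ has exactly two zeros in $(0,\infty)$, and its signs are $+,-,+$. It follows that $\Delta>0$ on $(0,\theta)$ and $\Delta<0$ on $(\theta,\infty)$.

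Both integrals in \eqref{eq:cov} are thus larger for $\va Y$ than for $\va Z$. Consequently $\phi(\tau)\tau'=\partial F/\partial x\ge\theta\phi(\tau)$.
\end{proof}

The remaining lemmas serve only for Proposition~\ref{prop:exact}. For integers $x>i\ge1$ and $0<t<x$, let
\[
\rho_{i,x}(t)=\frac{x!}{(x-i)!\,x^i}\Bigl(1-\frac tx\Bigr)^{x-i}e^t .
\]
This is the ratio of the binomial and Poisson probabilities of $i$ when both laws have mean $t$. Its logarithmic derivative is $(i-t)/(x-t)$, so it is largest at $t=i$. Write $n!=\sqrt{2\pi n}\,(n/e)^ne^{\delta_n}$. Since $0<\delta_n-\delta_{n+1}<1/(12n(n+1))$ \cite{Robbins55},
\begin{equation}
\label{eq:rho}
-\frac{i}{12x(x-i)}\le\ln\Bigl(\rho_{i,x}(i)\sqrt{1-i/x}\Bigr)=\delta_x-\delta_{x-i}\le0 .
\end{equation}
Also, if $0<t_0<t_1<1$ and $q_i=1-t_i$, then
\begin{equation}
\label{eq:dW}
\frac{t_1-t_0}{2q_0\sqrt{q_1}}\le W(t_1)-W(t_0)=\frac{t_1-t_0}{\sqrt{q_0q_1}\,(\sqrt{q_0}+\sqrt{q_1})}\le\frac{t_1-t_0}{2(q_0q_1)^{3/4}} .
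\end{equation}

\begin{lemma}
\label{lem:lower}
Let $a=k-A$ with $0<A<2$. For every integer $x\ge k+1$,
\[
U(x)\le G(a)-\min\{A,2-A\}\,\phi(a)\,W(a/x).
\]
\end{lemma}

\begin{proof}
Put $j=x-k\ge1$, $t_0=a/(x+1)$, $t_1=a/x$ and $q_i=1-t_i$. By summation over $x$, it suffices to prove that
\begin{equation}
\label{eq:stepU}
U(x+1)-U(x)\ge\min\{A,2-A\}\,\phi(a)\,[W(t_1)-W(t_0)].
\end{equation}
The function $h_x'(t)=\binom xk(k-xt)t^{k-1}(1-t)^{j-1}$ is positive and log-concave on $[t_0,t_1]$. Bounding its logarithm by the chord and applying Jensen's inequality in \eqref{eq:dU}, we get
\[
U(x+1)-U(x)\ge\frac{t_1-t_0}2\;t_1h_x'(t_1)\left(\frac{h_x'(t_0)}{h_x'(t_1)}\right)^{1/3}.
\]
Here
\[
t_1h_x'(t_1)=\frac{A\phi(a)\rho_{k,x}(a)}{q_1},\qquad
\frac{h_x'(t_0)}{h_x'(t_1)}=\Bigl(1+\frac{t_0}A\Bigr)\Bigl(\frac x{x+1}\Bigr)^{k-1}\Bigl(\frac{q_0}{q_1}\Bigr)^{j-1}.
\]
In view of the upper bound in \eqref{eq:dW}, inequality \eqref{eq:stepU} holds if
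\begin{equation}
\label{eq:J}
J(A)+3\ln\frac A{\min\{A,2-A\}}\ge0,
\end{equation}
where
\[
\begin{split}
J(A)={}&\ln\Bigl(1+\frac{t_0}A\Bigr)+\Bigl(j+\frac54\Bigr)\ln\frac{q_0}{q_1}\\
&-(k-1)\ln\Bigl(1+\frac1x\Bigr)+3\ln\bigl(\rho_{k,x}(a)\sqrt{q_1}\bigr).
\end{split}
\]

We first reduce \eqref{eq:J} to the case $A=1$. With $k$ and $x$ fixed,
\[
J'(A)=-\frac k{A(Ax+k)}-\frac{j+5/4}{(j+A)(j+1+A)}+\frac{3(1/2-A)}{j+A}.
\]
This is clearly negative for $1/2\le A\le1$. For $A<1/2$ the first term outweighs the third, because $3A(1/2-A)(Ax+k)\le\frac3{16}\cdot2kj<k(j+A)$. For $1\le A<2$ we have $J'(A)\ge-\frac12-\frac12-\frac32$, while the second term of \eqref{eq:J} has derivative at least $6$. The left-hand side of \eqref{eq:J} is therefore least at $A=1$.

For $A=1$ we have $t_0=(k-1)/(x+1)<1$ and $q_0/q_1=1+t_0/(j+1)$. From $\ln(1+y)\ge2y/(2+y)$, the first two terms of $J(1)$ add up to at least $(\frac23+\frac9{10})t_0$. Since $\rho_{k,x}(k-1)=\rho_{k-1,x}(k-1)$ and $x\ge3$, \eqref{eq:rho} shows that the last two terms add up to at least
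\[
-\frac{k-1}x\Bigl(1+\frac1{4(j+1)}\Bigr)\ge-\frac43\cdot\frac98\,t_0=-\frac32\,t_0 .
\]
Hence $J(1)>0$.
\end{proof}

\begin{lemma}
\label{lem:upper}
Let $b=k+2-\epsilon$ with $0<\epsilon\le1$. For every integer $x\ge k+3$,
\[
V(x)\ge G(b)-\epsilon\,\phi(b)\,W(b/x).
\]
\end{lemma}

\begin{proof}
Put $j=x-k-1\ge2$. The substitution $t=(b+s)/(x+1)$ turns \eqref{eq:dV} into
\[
V(x+1)-V(x)=\frac{x+1}b\int_0^{b/x}s\,\frac{\epsilon-s}{j+\epsilon-s}\,\phi(b+s)\,\rho_{k+2,x+1}(b+s)\,ds .
\]
We have $\phi(b+s)\le\phi(b)$, and $\rho_{k+2,x+1}\le\sqrt{(x+1)/j}$ by \eqref{eq:rho}. Moreover, for $0\le s<1$,
\[
\frac{\epsilon-s}{j+\epsilon-s}=\frac\epsilon{j+\epsilon}\Bigl(1-\frac{js}{\epsilon(j+\epsilon-s)}\Bigr)\le\frac\epsilon{j+\epsilon}\Bigl(1-\frac{js}{j+1}\Bigr),
\]
and the last expression is positive. Integrating,
\[
V(x+1)-V(x)\le\frac{\epsilon\,\phi(b)\,b}{2(j+\epsilon)\sqrt{jx}}
\left[\Bigl(1+\frac1x\Bigr)^{3/2}\Bigl(1-\frac{2bj}{3x(j+1)}\Bigr)\right].
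\]
If $j\ge3$ or $k\ge3$, then $2bj/(3(j+1))\ge3/2$, and the bracket is at most $1$. If $j=k=2$, then $x=5$ and the bracket is at most $(6/5)^{3/2}\cdot11/15<1$.

The lower bound in \eqref{eq:dW}, with $q_0=(j+\epsilon)/(x+1)$ and $q_1\le j/x$, now gives
\[
V(x+1)-V(x)\le\epsilon\,\phi(b)\left[W\Bigl(\frac bx\Bigr)-W\Bigl(\frac b{x+1}\Bigr)\right].
\]
Summation over $x$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:large}
Let $k+1<b<k+2$, with $b>3.15$ if $k=2$, and let $a_*=k^2/b$. Then $V(x)\ge G(b)-G(a_*)$ for every integer $x\ge k+2$.
\end{lemma}

\begin{proof}
(i) Let $x=k+2$, so that $V(x)=(b/(k+2))^{k+1}$.

For $k\ge3$ we use
\[
G(b)-G(a_*)\le(b-a_*)\phi(k)\le\frac{b-k^2/b}{\sqrt{2\pi k}} .
\]
The ratio $b^{k+1}/(b-k^2/b)$ is increasing for $b^2\ge k(k+2)$. It is therefore enough to compare the two expressions at $b=k+1$, that is, to check that
\[
\Bigl(\frac{k+1}{k+2}\Bigr)^{k+1}\ge\frac{2k+1}{(k+1)\sqrt{2\pi k}} .
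\]
For $k=3$ the two sides are $0.4096$ and $0.403\ldots$ For $k\ge4$ the left-hand side exceeds $1/e$, and the right-hand side is below $0.36$.

For $k=2$, the derivative of $(b/4)^3-G(b)+G(4/b)$ on $[3,4]$ is at least $27/64-(13/9)\phi(2)>0$. At $b=3.15$ this function exceeds $0.488-0.610+0.135>0$.

(ii) Let $x\ge k+3$ and $\epsilon=k+2-b$. By Lemma~\ref{lem:upper}, it suffices to show that
\begin{equation}
\label{eq:X}
X\phi(b)\le G(a_*),\qquad X=\epsilon\,W\Bigl(\frac b{k+3}\Bigr)=\epsilon\left(\sqrt{\frac{k+3}{1+\epsilon}}-1\right).
\end{equation}
Note that $dX/d\epsilon=\sqrt{k+3}\,(1+\epsilon/2)(1+\epsilon)^{-3/2}-1>0$ for $\epsilon\le1$.

For $k=2$, both sides of the inequality in \eqref{eq:X} decrease with $b$. At $b=3.15$, $3.25$, $3.5$ the left-hand side is below $0.117$, $0.107$, $0.077$, respectively. At $b=3.25$, $3.5$, $4$ the right-hand side is above $0.127$, $0.108$, $0.080$, respectively. This proves the inequality on each of the three subintervals.

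For $k\ge3$ we apply the Cauchy--Schwarz inequality, as in Birnbaum's bound for Mills' ratio \cite{Birnbaum42}. Let $\va P$ be Poisson with mean $a_*$, so that $\Pr[\va P>k]=G(a_*)$. Put $A_*=k-a_*=k(2-\epsilon)/(k+2-\epsilon)$. Then
\begin{align*}
\E[\va P-a_*;\ \va P>k]&=a_*\phi(a_*),\\
\E[(\va P-a_*)^2;\ \va P>k]&=a_*G(a_*)+a_*(A_*+1)\phi(a_*).
\end{align*}
Hence $r=G(a_*)/\phi(a_*)$ satisfies $r^2+(A_*+1)r\ge a_*$, or equivalently $(r+1)(r+A_*)\ge k$. By \eqref{eq:phis}, $\phi(b)\le\phi(a_*)$. So \eqref{eq:X} follows if $X\le r$, and for this it suffices that $(X+1)(X+A_*)\le k$.

If $\epsilon\ge1/2$, then $X+1\le\sqrt{(k+3)/2}$ and $A_*\le1+(k-3)/(2k+3)$. Therefore
\[
(X+1)(X+A_*)\le\frac{k+3}2+\sqrt{\frac{k+3}2}\;\frac{k-3}{2k+3}\le\frac{k+3}2+\frac{k-3}2=k .
\]
If $\epsilon\le1/2$, then $X\le(y-1)/2$ with $y=\sqrt{2(k+3)/3}\le(k+3)/3$, and $A_*\le2k/(k+2)$. Therefore
\[
(X+1)(X+A_*)\le\frac{y^2-1}4+\frac{k(y+1)}{k+2}\le\frac k4+\frac{3k}5<k . \qedhere
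\]
\end{proof}

\end{document}
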